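# Structural stability of conic programming problems under Jacobian uniqueness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobian uniqueness conditions are used to show that a local minimizer survives small perturbations. We ask whether the perturbed problem is, locally, the original problem written in other variables. Consider a constraint nondegenerate local minimizer of a $\mathcal C^2$ problem over a $\mathcal C^2$-cone reducible set. We show that bi-Lipschitz changes of variables absorb all small $\mathcal C^2$ perturbations if and only if the Jacobian uniqueness conditions hold. Changes of class $\mathcal C^1$ do so if and only if, in addition, the tangent cone to the constraint set is symmetric modulo its lineality space. For $\mathcal C^\infty$ data, perturbations and changes of variables, no reducibility need be assumed. Over a nonempty closed convex set, the Jacobian uniqueness conditions always imply this stability exactly when the set is everywhere locally $\mathcal C^\infty$ diffeomorphic to the product of a vector space and a symmetric cone.

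**Key words.** Jacobian uniqueness conditions; cone reducible sets; structural stability; Morse lemma; symmetric cones.

**AMS Subject Classifications.** 90C31, 49K40, 58K25, 52A20

## 1 Introduction

Let $X$ and $Y$ be Euclidean spaces and let $K\subset Y$ be a nonempty closed convex set. We study the problem

$$
(\mathrm P):\quad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad G(x)\in K, \tag{1.1}
$$

where $f$ and $G$ are of class $\mathcal C^2$. With $L(x,\lambda)=f(x)+\langle\lambda,G(x)\rangle$, its Karush–Kuhn–Tucker (KKT) system is

$$
D_xL(x,\lambda)=0,\qquad \lambda\in\mathcal N_K(G(x)). \tag{1.2}
$$

A parameterization of (P) is a family

$$
(\mathrm P_u):\quad \min_{x\in X}\ f(x,u)\quad\text{s.t.}\quad G(x,u)\in K, \tag{1.3}
$$

where $u$ varies in a Banach space and $(\mathrm P_{u_0})$ is (P). The Jacobian uniqueness conditions consist of (1.2), constraint nondegeneracy, strict complementarity and the second order sufficient condition.

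For nonlinear programming, Robinson [13] proved that these conditions persist when the data and their first two $x$-derivatives are jointly continuous. In this case the problem also has a normal form in $\mathcal C^1$ coordinates; see Jongen, Jonker and Twilt [8]. Stability under homeomorphisms of lower level sets was studied by Guddat and Jongen [7] and by Jongen and Weber [9].

For $\mathcal C^2$-cone reducible sets [1], Yin and Zhang [20] extended Robinson's theorem under an assumption on the metric projection. They verified that assumption for nonlinear, semidefinite and second order cone programming, and for the epigraphs of the spectral and nuclear norms.

For functions on singular spaces, Pignoni [11] established the topological stability of stratified Morse functions. Differentiable equivalence is more delicate, because tangent cones can carry continuous invariants. This obstruction goes back to Whitney's cross-ratio example [18]; see Bruce and Roberts [2] for functions on analytic varieties.

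The theorem of [20] says that the solutions of (P) and $(\mathrm P_u)$ satisfy the same conditions. Are the two problems in fact the same, up to a change of variables? We prove the following.

- Let $K$ be $\mathcal C^2$-cone reducible, and consider a constraint nondegenerate local minimizer. Bi-Lipschitz changes of variables suffice exactly under the Jacobian uniqueness conditions. Changes of class $\mathcal C^1$ suffice exactly when, in addition, the reduced cone is symmetric (Theorem 3.2).
- Let $K$ be any nonempty closed convex set. In the $\mathcal C^\infty$ category, the answer is affirmative at all points satisfying the Jacobian uniqueness conditions exactly when $K$ is everywhere $\mathcal C^\infty$-cone reducible to symmetric cones (Theorem 4.1).

In the second result, cone reducibility is a conclusion. We know of no earlier version of either characterization.

Section 2 contains the definitions and three lemmas on cones. Section 3 treats cone reducible sets, and Section 4 treats arbitrary closed convex sets. Section 5 shows that the five cones of [20] behave differently from one another, and Section 6 concludes.

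## 2 Jacobian uniqueness conditions and structural stability for problem (P)

We write $\mathcal T_K$, $\mathcal N_K$ and $\mathcal T^2_K$ for the tangent cone, normal cone and outer second order tangent set. The metric projection is $\Pi_K$, and $\sigma(\cdot,D)$ is the support function of $D$, equal to $-\infty$ if $D=\emptyset$.

**Definition 2.1** *Let $r\in\{2,\infty\}$. The set $K$ is $\mathcal C^r$-cone reducible at $y\in K$ if $K=\Xi^{-1}(\mathcal Q)$ near $y$, where $\mathcal Q$ is a pointed closed convex cone in a Euclidean space $Z$ and $\Xi$ is a $\mathcal C^r$ mapping with $\Xi(y)=0$ and $D\Xi(y)$ onto. If no point is named, this is required at every $y\in K$.*

For any closed convex $K$, we call $\mathcal T_K(y)/\operatorname{lin}\mathcal T_K(y)$ the *local cone* at $y$ and consider it up to linear isomorphism. In Definition 2.1, the set $\Xi^{-1}(0)\subset K$ is, near $y$, a manifold of dimension $\dim\operatorname{lin}\mathcal T_K(y)$. At its points $\mathcal T_K(y')=D\Xi(y')^{-1}\mathcal Q$, so the local cone along it is $\mathcal Q$.

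**Definition 2.2** *The Jacobian uniqueness conditions* [20] *hold at $x_0$ if there is a multiplier $\lambda$ such that:*

*(i) $(x_0,\lambda)$ satisfies* (1.2)*;*

*(ii) $x_0$ is constraint nondegenerate, that is, $DG(x_0)X+\operatorname{lin}\mathcal T_K(G(x_0))=Y$;*

*(iii) $\lambda\in\operatorname{ri}\mathcal N_K(G(x_0))$;*

*(iv) every $d\ne0$ with $DG(x_0)d\in\mathcal T_K(G(x_0))\cap\lambda^\perp$ satisfies*

$$
\langle d,\nabla^2_{xx}L(x_0,\lambda)d\rangle-\sigma\big(\lambda,\mathcal T_K^2(G(x_0),DG(x_0)d)\big)>0. \tag{2.4}
$$

Condition (ii) makes $\lambda$ unique. The definition is meaningful for every closed convex $K$.

A parameterization is *admissible* if $f$, $G$ and their first two $x$-derivatives are jointly continuous near $(x_0,u_0)$. It is *smoothly admissible* if this holds for the $x$-derivatives of all orders. No differentiability in $u$ is required. Let $\Phi(u)$ denote the feasible set of $(\mathrm P_u)$.

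**Definition 2.3** *A trivialization of $(\mathrm P_u)$ at $x_0$ consists of an open neighborhood $N$ of $x_0$ and, for $u$ near $u_0$, homeomorphisms $\phi_u$ of $N$ onto open subsets of $X$. These must converge uniformly to the identity as $u\to u_0$ and satisfy*

$$
\begin{gathered}
x\in\Phi(u_0)\iff\phi_u(x)\in\Phi(u)\quad(x\in N),\\
f(\phi_u(\cdot),u)-f\ \text{ is constant on }N\cap\Phi(u_0).
\end{gathered} \tag{2.5}
$$

*Problem* (P) *is bi-Lipschitz (respectively $\mathcal C^1$) structurally stable at $x_0$ if every admissible parameterization has a trivialization by bi-Lipschitz maps (respectively $\mathcal C^1$ diffeomorphisms). A problem with $\mathcal C^\infty$ data is $\mathcal C^\infty$ structurally stable at $x_0$ if every smoothly admissible parameterization has a trivialization by $\mathcal C^\infty$ diffeomorphisms.*

For a pointed closed convex cone $\mathcal Q$, we take its interior, its dual $\mathcal Q^*$ and its linear automorphism group $\operatorname{Aut}\mathcal Q$ in $\operatorname{span}\mathcal Q$. The cone is *homogeneous* if $\operatorname{Aut}\mathcal Q$ is transitive on its interior. It is *symmetric* if it is also self-dual for some inner product. We count $\{0\}$ as symmetric. A cone is homogeneous if and only if its dual is [16].

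**Lemma 2.1** *If some orbit of $\operatorname{Aut}\mathcal Q^*$ in $\operatorname{int}\mathcal Q^*$ has an interior point, then $\mathcal Q$ is homogeneous.*

**Proof.** Order the space by $\mathcal Q^*$. Thompson's metric $\inf\{t\ge0:e^{-t}\nu\preceq\nu'\preceq e^t\nu\}$ induces the usual topology of $\operatorname{int}\mathcal Q^*$ and is invariant under automorphisms. The orbit therefore contains a metric ball of fixed radius about each of its points. Hence it is open and closed, and equals $\operatorname{int}\mathcal Q^*$. □

**Lemma 2.2** *If $K$ is $\mathcal C^2$-cone reducible, so is the cone $\mathcal Q$ in each of its reductions.*

**Proof.** Let $\iota$ be a local $\mathcal C^2$ right inverse of $\Xi$ with $\iota(0)=y$. Then $\mathcal Q=\iota^{-1}(K)$ near $0$. For small $\eta\in\mathcal Q$, let $\Xi'$ reduce $K$ at $y'=\iota(\eta)$. The fiber of $\Xi$ through $y'$ lies in $K$, so

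$$
\ker D\Xi(y')\subset\operatorname{lin}\mathcal T_K(y')=\ker D\Xi'(y').
$$

The range of $D\iota(\eta)$ is complementary to $\ker D\Xi(y')$. Thus $\Xi'\circ\iota$ has surjective derivative at $\eta$ and reduces $\mathcal Q$ there. Scaling gives the remaining points. □

**Lemma 2.3** *A homogeneous local cone $\mathcal Q$ of a $\mathcal C^2$-cone reducible set is symmetric.*

**Proof.** We use Vinberg's description of homogeneous cones [16], as presented in [6, Sections 2.1 and 3.1]. There is a T-algebra $\mathcal A=\bigoplus_{i,j=1}^r\mathcal A_{ij}$, a generalized matrix algebra with involution, with $\mathcal A_{ii}=\Re e_i$ and inner product $\operatorname{tr}(ab^*)$. In its space of Hermitian elements,

$$
\mathcal Q=\{tt^*\},\qquad\mathcal Q^*=\{t^*t\}, \tag{2.6}
$$

where $t$ ranges over the upper triangular elements with nonnegative diagonal. Put $n_{ij}=n_{ji}=\dim\mathcal A_{ij}$ and $e_I=\sum_{i\in I}e_i$. We need three known facts.

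- If $s$ is upper triangular with positive diagonal, then $tt^*\mapsto(st)(st)^*$ is an automorphism of $\mathcal Q$. Every point of $\mathcal Q$ is the image $(se_I)(se_I)^*$ of some $e_I$ under such an automorphism.
- For every index set $J$, the space $\mathcal A[J]=\bigoplus_{i,j\in J}\mathcal A_{ij}$ is a T-algebra. We denote its cone by $\mathcal Q[J]$.
- If all $n_{ij}$ with $i\ne j$ are equal, then $\mathcal Q$ is symmetric. This is Vinberg's criterion [17].

Since $\langle t^*t,e_i\rangle=\|te_i\|^2$, the face $\mathcal Q^*\cap e_I^\perp$ lies in $\mathcal A[I^c]$. Its elements are nonnegative on $\mathcal Q[I^c]\subset\mathcal Q$, and it contains $\mathcal Q[I^c]^*$ by (2.6). It therefore equals $\mathcal Q[I^c]^*$. Consequently, the local cone of $\mathcal Q$ at $(se_I)(se_I)^*$ is $\mathcal Q[I^c]$.

We claim that, for distinct $i,j,k$, if two of $n_{ij},n_{jk},n_{ik}$ are nonzero, then all three are equal. Applying Lemma 2.2 twice, we may assume that $r=3$ and that $\mathcal Q$ is cone reducible. Put $d_i=\sum_{l\ne i}n_{il}$.

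A reduction at $e_j$ gives a manifold in $\mathcal Q$ of dimension $1+d_j$, along which the local cone has dimension $\dim\mathcal Q-1-d_j\ge2$. Comparing dimensions of local cones shows that this manifold is covered by the orbits $\{(se_i)(se_i)^*\}$ with $d_i=d_j$. Such an orbit is smoothly parameterized by the $i$th column of $s$, so its dimension is at most $1+\sum_{l<i}n_{li}$. Hence, for each $j$, there is an $i$ with

$$
d_i=d_j,\qquad n_{il}=0\quad\text{for all }l>i. \tag{2.7}
$$

Suppose that two of $n_{12},n_{13},n_{23}$ are nonzero. Then $i\ne1$ in (2.7). If $n_{23}=0$, we have $d_1>\max\{d_2,d_3\}$, contradicting (2.7) for $j=1$. Thus $n_{23}\ne0$, and $i=3$ for every $j$. It follows that $d_1=d_2=d_3$, which proves the claim.

For general $r$, the claim shows that "$i=j$ or $n_{ij}\ne0$" is an equivalence relation and that the off-diagonal $n_{ij}$ are constant within each class. The cone $\mathcal Q$ is the product of the cones $\mathcal Q[J]$ over these classes, and each factor is symmetric by Vinberg's criterion. □

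## 3 Perturbation analysis over cone reducible sets

Throughout this section, $x_0$ is a constraint nondegenerate feasible point and $(\Xi,\mathcal Q)$ is a $\mathcal C^2$ reduction at $G(x_0)$. Put $E=\operatorname{span}\mathcal Q$ and $k=\dim X-\dim Z$.

We use the inverse function theorem in the following form. Suppose that maps on a ball differ from one linear isomorphism by maps with sufficiently small Lipschitz constants, and that they converge uniformly as $u\to u_0$. Then they are uniformly bi-Lipschitz onto open sets. For $u$ near $u_0$, their images contain a fixed neighborhood of the limiting image of the center. If the maps are $\mathcal C^r$, so are their inverses.

By nondegeneracy, $D(\Xi\circ G)(x_0)$ is onto. Choose a linear map $\ell:X\to\Re^k$ that is injective on its kernel. For an admissible parameterization,

$$
\Theta_u(x)=\big(\ell(x-x_0),\,\Xi(G(x,u))\big)
$$

is then a $\mathcal C^2$ chart near $x_0$. Write its coordinates as $(\xi,\eta,\zeta)\in\Re^k\times E\times E^\perp$. In this chart, $(\mathrm P_u)$ minimizes

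$$
g_u(\xi,\eta):=f(\Theta_u^{-1}(\xi,\eta,0),u) \tag{3.8}
$$

over $\Re^k\times\mathcal Q$. The function $g_u$ and its first two derivatives are jointly continuous.

Put $g=g_{u_0}$. The Jacobian uniqueness conditions are equivalent to

$$
\nabla_\xi g(0)=0,\qquad\nabla^2_{\xi\xi}g(0)\succ0,\qquad\nu_0:=\nabla_\eta g(0)\in\operatorname{int}\mathcal Q^*. \tag{3.9}
$$

Indeed, they may be tested on the reduced problem [20, Lemma 2.2]. There, stationarity and strict complementarity are the first and third conditions in (3.9). The critical cone is then $\Re^k\times\{0\}$, and the Hessian of the reduced Lagrangian on it is $\nabla^2_{\xi\xi}g(0)$.

The next theorem is a Morse lemma for (P). Its unconstrained part, with $\mathcal C^1$ charts for $\mathcal C^2$ functions, is the Morse–Kuiper lemma [10]. We include that part of the proof because we need uniformity in $u$.

**Theorem 3.1** *Let $K$ be $\mathcal C^2$-cone reducible to $\mathcal Q$ at $G(x_0)$, let the Jacobian uniqueness conditions hold at $x_0$, and let $(\mathrm P_u)$ be admissible. For $u$ near $u_0$, there are uniformly bi-Lipschitz charts $\Lambda_u$ on a fixed neighborhood of $x_0$ that carry the feasible set of $(\mathrm P_u)$, and the objective on it, to those of*

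$$
\min\ v(u)+\|\xi\|^2+\langle\nu_0,\eta\rangle\quad\text{s.t.}\quad\eta\in\mathcal Q,\ \zeta=0, \tag{3.10}
$$

*where $v(u)$ is a constant. Their images contain a fixed ball about $\Lambda_{u_0}(x_0)=0$, and $\Lambda_u\to\Lambda_{u_0}$ uniformly.*

*If $\mathcal Q$ is homogeneous, the charts can be chosen to be $\mathcal C^1$ diffeomorphisms. If also $\Xi$ is $\mathcal C^\infty$ and $(\mathrm P_u)$ is smoothly admissible, they can be chosen to be $\mathcal C^\infty$ diffeomorphisms.*

**Proof.** By (3.9), $g_u(\cdot,0)$ has a critical point $\xi_u\to0$. Put

$$
v(u)=g_u(\xi_u,0),\qquad h_u(w)=g_u(\xi_u+w,0)-v(u),\qquad H_u=\tfrac12\nabla^2h_u(0).
$$

For small $w\ne0$, define

$$
\rho_u(w)=\frac{h_u(w)}{\langle H_uw,w\rangle},\qquad\psi_u(w)=\sqrt{\rho_u(w)}\,H_u^{1/2}w,
$$

and set $\psi_u(0)=0$. Taylor's formula gives, with $C$ independent of $u$,

$$
|\rho_u(w)-1|+\|w\|\,\|\nabla\rho_u(w)\|\le C\sup_{\|w'\|\le\|w\|}\|\nabla^2h_u(w')-2H_u\|.
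$$

The right side tends to zero as $w\to0$ for fixed $u$, and also as $(w,u)\to(0,u_0)$. Hence $\psi_u$ is $\mathcal C^1$, $h_u=\|\psi_u\|^2$, and $D\psi_u(w)\to H_{u_0}^{1/2}$ as $(w,u)\to(0,u_0)$. In the smooth case, we obtain a $\mathcal C^\infty$ map with the same properties by taking instead

$$
\psi_u(w)=\Big(\int_0^1(1-t)\nabla^2h_u(tw)\,dt\Big)^{1/2}w.
$$

Next put $\nu_u(\xi,\eta)=\int_0^1\nabla_\eta g_u(\xi,t\eta)\,dt$. These maps are $\mathcal C^1$ with uniformly bounded derivatives near the origin, and they tend to $\nu_0$ as $(\xi,\eta,u)\to(0,0,u_0)$. Moreover,

$$
g_u(\xi,\eta)=v(u)+\|\psi_u(\xi-\xi_u)\|^2+\langle\nu_u(\xi,\eta),\eta\rangle.
$$

For $\nu$ near $\nu_0$, we construct $\tau(\nu,\cdot):E\to E$ such that

$$
\tau(\nu,\eta)\in\mathcal Q\iff\eta\in\mathcal Q,\qquad
\langle\nu_0,\tau(\nu,\eta)\rangle=\langle\nu,\eta\rangle\quad(\eta\in\mathcal Q). \tag{3.11}
$$

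In general, choose $\varepsilon>0$ with $\langle\nu_0,\eta\rangle\ge\varepsilon\|\eta\|$ on $\mathcal Q$, and set

$$
\tau(\nu,\eta)=\Big(1+\frac{\langle\nu-\nu_0,\eta\rangle}{\max\{\langle\nu_0,\eta\rangle,\varepsilon\|\eta\|\}}\Big)\eta,\qquad\tau(\nu,0)=0.
$$

The scalar factor is positive for $\|\nu-\nu_0\|<\varepsilon$, so (3.11) holds. Also $\tau(\nu,\eta)-\eta=B(\eta)(\nu-\nu_0)$, where the matrix function $B$ is positively homogeneous of degree one and Lipschitz.

If $\mathcal Q$ is homogeneous, the orbit map $A\mapsto A^*\nu_0$ is a submersion of the Lie group $\operatorname{Aut}\mathcal Q$ onto $\operatorname{int}\mathcal Q^*$. It has a smooth local section $A(\nu)$ with $A(\nu_0)=I$. In this case we take $\tau(\nu,\eta)=A(\nu)\eta$, which again satisfies (3.11).

For either choice, the Lipschitz constant of $(\xi,\eta)\mapsto\tau(\nu_u(\xi,\eta),\eta)-\eta$ on the ball of radius $\delta$ is $O(\delta+\sup\|\nu_u-\nu_0\|)$. The inverse function theorem therefore applies to

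$$
\Psi_u(\xi,\eta,\zeta)=\big(\psi_u(\xi-\xi_u),\,\tau(\nu_u(\xi,\eta),\eta),\,\zeta\big).
$$

The charts $\Lambda_u=\Psi_u\circ\Theta_u$ have the required properties. □

**Theorem 3.2** *Let $x_0$ be a constraint nondegenerate local minimizer of* (P)*, and let $K$ be $\mathcal C^2$-cone reducible to $\mathcal Q$ at $G(x_0)$.*

*(i)* (P) *is bi-Lipschitz structurally stable at $x_0$ if and only if the Jacobian uniqueness conditions hold there.*

*(ii)* (P) *is $\mathcal C^1$ structurally stable at $x_0$ if and only if these conditions hold and $\mathcal Q$ is homogeneous.*

*(iii) If $K$ is $\mathcal C^2$-cone reducible at every point, "homogeneous" in (ii) may be replaced by "symmetric".*

**Proof.** For sufficiency, take $\phi_u=\Lambda_u^{-1}\circ\Lambda_{u_0}$. Part (iii) follows from (ii) and Lemma 2.3. For necessity, we perturb only the objective, use the chart $\Theta_{u_0}$, and assume $f(x_0)=0$.

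(i) Choose $e\in\operatorname{int}\mathcal Q^*$, put $\theta=\|\xi\|^2+\langle e,\eta\rangle$, and trivialize the family $f+u^2\theta$, $u\in\Re$, at $u_0=0$. Let $W$ be a neighborhood of $x_0$ in the chart on whose feasible points $f\ge0$. Shrink $N$ so that its closure lies in $W$.

For small $u$, uniform convergence gives $\phi_u(N)\subset W$, and Brouwer's fixed point theorem gives $x_0\in\phi_u(N)$. By (2.5), $\phi_u(x_0)$ minimizes $f+u^2\theta$ over the feasible points of $\phi_u(N)$. For $u\ne0$, the only such minimizer is $x_0$. Fix such a $u$. Then $\phi_u(x_0)=x_0$ and

$$
f\ge u^2\,\theta\circ\phi_u\quad\text{on }N\cap\Phi(u_0). \tag{3.12}
$$

Since $\phi_u$ is bi-Lipschitz, $f$ grows at least quadratically on the feasible set. This proves the first two conditions in (3.9). Local minimality also gives $\nu_0\in\mathcal Q^*$.

Let $p=\dim E$. The feasible set $\{\theta\le t\}$ has Lebesgue measure $O(t^{k/2+p})$ in $\Re^k\times E$. By (3.12), so does the feasible set $\{g\le t\}$ near the origin. On the other hand,

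$$
g(\xi,\eta)\le\langle\nu_0,\eta\rangle+C(\|\xi\|^2+\|\eta\|^2).
$$

For some $a>0$ and all small $t>0$, the latter set therefore contains

$$
\{\|\xi\|\le a\sqrt t\}\times t\,\big\{\eta\in\mathcal Q:\langle\nu_0,\eta\rangle\le\tfrac12,\ \|\eta\|\le a/\sqrt t\big\}.
$$

Letting $t\downarrow0$ shows that $\{\eta\in\mathcal Q:\langle\nu_0,\eta\rangle\le\frac12\}$ has finite measure. This set is convex with nonempty interior in $E$, so it is bounded. Thus $\nu_0\in\operatorname{int}\mathcal Q^*$, and (3.9) holds.

(ii) A $\mathcal C^1$ trivialization is bi-Lipschitz after shrinking $N$, so (3.9) holds by (i). In particular, $g\ge a(\|\xi\|^2+\|\eta\|)$ at nearby feasible points, for some $a>0$.

Trivialize the family $f+\langle u,\eta\rangle$, $u\in E$. For small $u$, its unique minimizer in a fixed neighborhood is $x_0$, so $\phi_u(x_0)=x_0$ as above. In our chart, $D\phi_u(x_0)$ maps $\Re^k\times\mathcal Q$ onto itself. Modulo $\Re^k$, it induces some $A_u\in\operatorname{Aut}\mathcal Q$. Differentiating (2.5) along feasible rays gives

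$$
A_u^*(\nu_0+u)=\nu_0. \tag{3.13}
$$

By Lemma 2.1, $\mathcal Q$ is homogeneous. □

**Remark 3.1** *If $\mathcal Q$ is not homogeneous, the orbit of $\nu_0$ has dimension less than $\dim E$. Hence* (3.13) *has no solution for almost every small $u$. For those $u$, no bi-Lipschitz equivalence fixing $x_0$ is even differentiable at $x_0$.*

**Remark 3.2** *Nondegeneracy cannot be omitted from Theorem 3.2. The problem $\min\{x:(x,x)\in\Re^2_+\}$ is degenerate at $0$. It is nevertheless $\mathcal C^1$ structurally stable, since every small perturbation locally minimizes a function with positive derivative over a half-line.*

## 4 Perturbation analysis over arbitrary closed convex sets

We now assume nothing about the boundary of $K$. Write $\Pi=\Pi_K$ and

$$
\mathcal R=\{z\in Y:z-\Pi z\in\operatorname{ri}\mathcal N_K(\Pi z)\}.
$$

We need two known results.

**Lemma 4.1** (Repovš, Skopenkov and Ščepin [12]; Wilkinson [19, Corollary 1.3]) *Let $M\subset Y$ be locally compact and let $r\ge1$ be an integer. Suppose that for all $y,y'\in M$, some local $\mathcal C^r$ diffeomorphism of $Y$ sends $y$ to $y'$ and maps the germ of $M$ at $y$ onto its germ at $y'$. Then $M$ is a $\mathcal C^r$ submanifold.*

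**Lemma 4.2** (Sternberg [15]) *Suppose that the eigenvalues $\mu_i$ of a $\mathcal C^\infty$ diffeomorphism germ at a fixed point lie in the open unit disc. Then a $\mathcal C^\infty$ change of coordinates tangent to the identity turns the germ into a polynomial map whose nonlinear terms are resonant. Here a monomial with multi-index $\alpha$ in component $i$ is resonant if $\mu_i=\mu^\alpha$.*

**Theorem 4.1** *For a nonempty closed convex set $K\subset Y$, the following are equivalent.*

*(i) Every problem* (P) *with $\mathcal C^\infty$ data, in any number of variables, is $\mathcal C^\infty$ structurally stable wherever the Jacobian uniqueness conditions hold.*

*(ii) For every $z\in\mathcal R$, the problem $\min\{\|x-z\|^2:x\in K\}$ is $\mathcal C^\infty$ structurally stable at $\Pi z$.*

*(iii) $K$ is $\mathcal C^\infty$-cone reducible and all its local cones are symmetric.*

The main implication is (ii) ⇒ (iii). Moving $z$ produces an identifiable manifold in the sense of Drusvyatskiy and Lewis [4]. Rescaling the objective produces a contraction that preserves $K$, and linearizing this contraction makes $K$ a cone. A similar use of normal forms appears in Saito's work on quasihomogeneous singularities [14].

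**Proof.** Theorem 3.1 gives (iii) ⇒ (i).

For (i) ⇒ (ii), put $y=\Pi z$. The constraint mapping is the identity, and the multiplier $\lambda=2(z-y)$ is strictly complementary. If $\langle\lambda,d\rangle=0$, normality of $\lambda$ gives $\langle\lambda,w\rangle\le0$ for all $w\in\mathcal T^2_K(y,d)$. Thus (2.4) holds, and so do the Jacobian uniqueness conditions.

Assume (ii), and put $f_z(x)=\|x-z\|^2-\operatorname{dist}(z,K)^2$. For $z\in\mathcal R$, trivialize the objectives $c^{-1}\|x-z'\|^2$, with parameter $(z',c)$ near $(z,1)$. A trivialization preserves local minimizers, so it sends $y=\Pi z$ to $y'=\Pi z'$. We obtain $\mathcal C^\infty$ diffeomorphism germs

$$
\phi:(Y,y)\to(Y,y'),\qquad\phi(K)=K,\qquad f_{z'}\circ\phi=cf_z\ \text{ on }K. \tag{4.14}
$$

Only the existence of these germs will be used.

We may assume $\operatorname{int}K\ne\emptyset$. To see this, translate $K$ so that $Y_1=\operatorname{aff}K$ is a subspace, and let $\pi$ be the orthogonal projection onto $Y_1$. The tangent cones of $K$ span $Y_1$, so $D\phi(y)Y_1=Y_1$. For $z,z'\in Y_1$, the germ $\pi\circ\phi|_{Y_1}$ therefore satisfies (4.14) in $Y_1$. A reduction $\Xi_1$ in $Y_1$ gives the reduction $(\Xi_1\circ\pi,I-\pi)$ in $Y$.

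*Step 1: the local cones are homogeneous.* Differentiating (4.14) gives, for $x\in K$ near $y$,

$$
\mathcal N_K(x)=D\phi(x)^*\mathcal N_K(\phi(x)),\qquad D\phi(y)^*(z'-y')=c(z-y). \tag{4.15}
$$

Hence $\mathcal R$ is open and $\dim\mathcal N_K(\Pi z)$ is locally constant on it.

Fix a boundary point $y$ of $K$; interior points need no argument. Choose $z\in y+\operatorname{ri}\mathcal N_K(y)$. For $c=1$ and all nearby $z'\in y+\mathcal N_K(y)$, (4.15) gives an automorphism of $\mathcal N_K(y)$ sending $z'-y$ to $z-y$. Since $-\mathcal N_K(y)$ is the dual of the local cone, that cone is homogeneous by Lemma 2.1.

By Lemma 2.3, it remains to construct a $\mathcal C^\infty$ reduction at $y$. Put $S=\operatorname{lin}\mathcal T_K(y)$.

*Step 2: a smooth manifold through $y$.* For $w\in\mathcal R$, let

$$
F(w)=\Pi w+\operatorname{span}\mathcal N_K(\Pi w).
$$

The fiber of $\Pi$ through $w$ is $\Pi w+\mathcal N_K(\Pi w)$, and its boundary in $F(w)$ does not meet $\mathcal R$. By connectedness, for every open convex set $B$ with $w\in B\subset\mathcal R$,

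$$
\Pi\ \text{ is constant on }B\cap F(w). \tag{4.16}
$$

The affine space $F(w)$ depends continuously on $w$. Indeed, if $w_j\to w$, any subsequential limit of $F(w_j)$ passes through $w$ and has the dimension of $F(w)$. By (4.16) and continuity, $\Pi$ is constant on this limit near $w$. The limit is thus contained in $F(w)$, and equals it.

We have $F(z)=y+S^\perp$. Choose an open ball $B\subset\mathcal R$ about $z$ so small that (4.14) is available for all $z'\in B$ with $c=1$, and that each $F(w)$, $w\in B$, meets $z+S$ transversally in one point $s(w)$. The map $s$ is continuous and fixes $B\cap(z+S)$.

Let $\Sigma$ be an open ball of $z+S$ about $z$ with closure in $B$, and put $M=\Pi(\Sigma)$. Since $s(w)$ depends only on $\Pi w$, the projection is injective on $\overline\Sigma$. Hence $\Pi:\Sigma\to M$ is a homeomorphism. For $w$ near any point of $\Sigma$, (4.16) gives $\Pi w=\Pi s(w)\in M$.

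Consequently, for $z'\in\Sigma$ and any sequence $x_j\to y'=\Pi z'$ in $K$,

$$
x_j\in M\text{ for all large }j\iff\text{there are }v_j\in\mathcal N_K(x_j)\text{ with }v_j\to z'-y'. \tag{4.17}
$$

For the forward implication, take $v_j=(\Pi|_\Sigma)^{-1}(x_j)-x_j$. For the converse, use $x_j=\Pi(x_j+v_j)$.

By (4.15) and (4.17), every germ (4.14) with $z'\in\Sigma$ maps the germ of $M$ at $y$ onto its germ at $y'$. Lemma 4.1, applied for every $r$, shows that $M$ is a $\mathcal C^\infty$ submanifold. It is homeomorphic to $\Sigma$, so its dimension is $\dim S$. Since $M\subset K$, its tangent space at $y$ is contained in $S$, and therefore equals $S$.

We also need the following continuity property:

$$
\begin{gathered}
\text{if }m_j\in M,\ m_j\to y\text{ and }v\in\operatorname{ri}\mathcal N_K(y),\\
\text{then there are }v_j\in\mathcal N_K(m_j)\text{ with }v_j\to v.
\end{gathered} \tag{4.18}
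$$

Write $m_j=\Pi w_j$ with $w_j\to z$. By continuity of $F$, choose $w_j'\in F(w_j)$ tending to $y+v$. The segment $[z,y+v]$ has an open convex neighborhood in $\mathcal R$, so (4.16) gives $\Pi w_j'=m_j$ for large $j$. Take $v_j=w_j'-m_j$.

*Step 3: a linearizable contraction.* Now take $z'=z$ and $c<1$ close to $1$ in (4.14). The resulting germ $\phi$ fixes $y$ and preserves both $K$ and $M$. Put $A=D\phi(y)$.

On $K$ we have $f_z(x)\ge\|x-y\|^2$. Thus $f_z|_M$ has a positive definite Hessian at its minimizer $y$. By (4.14), $c^{-1/2}A|_S$ preserves this Hessian.

On $Y/S$, the form $\langle y-z,\cdot\rangle$ is positive at every nonzero point of the local cone. By (4.15), the map induced by $c^{-1}A$ preserves both the cone and the form. It therefore preserves the part of the cone where the form is at most $1$. This set is compact with nonempty interior, so the induced map belongs to a compact group.

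The eigenvalues of $A$ thus have modulus $\sqrt c$ on $S$ and modulus $c$ on $Y/S$. Hence there is an invariant splitting $Y=S\oplus V$. Write $A=(A_1,A_2)$ accordingly. For suitable inner products, $c^{-1/2}A_1$ and $c^{-1}A_2$ are orthogonal.

Consider a nonlinear monomial of degree $a$ in $\xi\in S$ and degree $b$ in $\eta\in V$. It can be resonant only if $c^{a/2+b}\in\{\sqrt c,c\}$. This forces $(a,b)=(2,0)$, in the $V$-component. By Lemma 4.2, in suitable coordinates,

$$
\phi(\xi,\eta)=(A_1\xi,\,A_2\eta+q(\xi)),
$$

where $q$ is quadratic. The manifold $M$ is a graph $\eta=h(\xi)$ with $h(0)=0$ and $Dh(0)=0$. Its invariance says that $h(A_1\xi)=A_2h(\xi)+q(\xi)$. Replacing $\eta$ by $\eta-h(\xi)$ therefore removes $q$.

We obtain a $\mathcal C^\infty$ diffeomorphism $\Gamma$ from a small product of balls in $S\oplus V$ onto a neighborhood of $y$, with

$$
\Gamma(0)=y,\qquad D\Gamma(0)=I,\qquad\phi\circ\Gamma=\Gamma\circ A,\qquad\Gamma(\xi,0)\in M. \tag{4.19}
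$$

We take the balls in the inner products above, so that $A$ maps the domain of $\Gamma$ into itself.

*Step 4: the reduction.* Put $\mathcal Q=\mathcal T_K(y)\cap V$. We show that

$$
\Gamma(\xi,\eta)\in K\iff\eta\in\mathcal Q. \tag{4.20}
$$

Let $x=\Gamma(\xi,\eta)$, and define

$$
x_j=\phi^j(x)=\Gamma(A_1^j\xi,A_2^j\eta),\qquad m_j=\Gamma(A_1^j\xi,0)\in M.
$$

Then $m_j\to y$, and $x_j\in K$ if and only if $x\in K$. Since $c^{-1}A_2$ is orthogonal, $c^{-j}A_2^j\to I$ along some subsequence $j\to\infty$. Along it, (4.19) gives

$$
c^{-j}(x_j-m_j)\to\eta.
$$

Suppose $x\in K$. For $v\in\operatorname{ri}\mathcal N_K(y)$, take $v_j$ from (4.18). Then $\langle v_j,x_j-m_j\rangle\le0$, so $\langle v,\eta\rangle\le0$. Since $v$ was arbitrary, $\eta\in\mathcal Q$.

Conversely, suppose $\eta\in\operatorname{int}\mathcal Q$. Then $\eta\in\operatorname{int}\mathcal T_K(y)$, so $y+\varepsilon\eta\in\operatorname{int}K$ for some $\varepsilon>0$. For large $j$ in the subsequence, $K$ contains $m_j+\varepsilon c^{-j}(x_j-m_j)$. The point $x_j$ lies on the segment joining this point to $m_j$. Thus $x_j\in K$, and so $x\in K$. Closedness of $K$ extends this to all $\eta\in\mathcal Q$.

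This proves (4.20). The $V$-component of $\Gamma^{-1}$ is the required reduction. □

**Corollary 4.1** *A pointed closed convex cone has property (i) of Theorem 4.1 if and only if it is symmetric.*

**Proof.** Such a cone is its own local cone at the origin, which gives necessity. Conversely, a symmetric cone is the cone of squares of a Euclidean Jordan algebra. At any of its points, the Schur complement relative to the support idempotent is a smooth reduction to the cone of squares of the complementary Peirce subalgebra [5, Section VI.3]. □

## 5 About five specific cones

We return to the five $\mathcal C^2$-cone reducible sets of [20]; see [1, 3] for their reducibility. Assume that the Jacobian uniqueness conditions hold at $x_0$. In all five cases, (P) is bi-Lipschitz structurally stable there. Theorem 3.2 decides $\mathcal C^1$ structural stability.

**Nonlinear programming.** The local cones of $\{0\}^q\times\Re^p_-$ are orthants. The problem is always $\mathcal C^1$ structurally stable, and (3.10) recovers the normal form at a minimizer in [8].

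**Semidefinite programming.** The local cone of $\mathcal S^p_+$ at a matrix of rank $\rho$ is $\mathcal S_+^{p-\rho}$. The problem is always $\mathcal C^1$ structurally stable. After a congruence, every nearby problem becomes, up to an additive constant,

$$
\min\{\|\xi\|^2+\operatorname{Tr}\eta:\ \eta\succeq0\}.
$$

**Second order cone programming.** The local cones are $\{0\}$, a half-line and the second order cone itself. The problem is always $\mathcal C^1$ structurally stable.

For the remaining two cases, let $2\le m\le n$. Denote the epigraphs of the spectral and nuclear norms on $\Re^{m\times n}$ by $\mathcal K_2$ and $\mathcal K_*$, and write $G(x_0)=(t_0,W_0)$.

**Proposition 5.1** *Neither $\mathcal K_2$ nor $\mathcal K_*$ is symmetric.*

**Proof.** Suppose that the epigraph of a norm is symmetric. Choose a Euclidean Jordan algebra with this cone of squares and with unit $(1,0)$ [5]. The extreme eigenvalues of $(t,W)$ are then $t\pm\|W\|$, so their sum is linear.

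On the span of a Jordan frame of rank $r$, this sum is $\max_i a_i+\min_i a_i$, which is linear only if $r\le2$. In that case every nonzero proper face is a ray, so the unit ball of the norm is strictly convex. Diagonal matrices show that neither of our two unit balls is strictly convex. □

**Matrix cone programming induced by the spectral norm.** At a nonzero boundary point, let $U_1,V_1$ contain the singular vectors of $W_0$ for its largest singular value, of multiplicity $\rho$. The directional derivative of the norm gives

$$
\mathcal T_{\mathcal K_2}(t_0,W_0)=\{(t,H):2tI_\rho\succeq U_1^THV_1+V_1^TH^TU_1\}.
$$

The local cone is $\mathcal S^\rho_+$. At the origin it is $\mathcal K_2$, and at interior points it is $\{0\}$. Hence (P) is $\mathcal C^1$ structurally stable at $x_0$ if and only if $G(x_0)\ne0$.

**Matrix cone programming induced by the nuclear norm.** At a boundary point, let $W_0$ have rank $\rho$. Split its orthogonal singular vector matrices as $[U_1\ U_2]$ and $[V_1\ V_2]$ after $\rho$ columns. Then

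$$
\mathcal T_{\mathcal K_*}(t_0,W_0)=\{(t,H):\|U_2^THV_2\|_*\le t-\operatorname{Tr}(U_1^THV_1)\}.
$$

The local cone is the nuclear norm cone for $(m-\rho)\times(n-\rho)$ matrices. It is a half-line for $\rho=m$ and a second order cone for $\rho=m-1$. Otherwise it is not symmetric, by Proposition 5.1. Hence (P) is $\mathcal C^1$ structurally stable at $x_0$ if and only if $G(x_0)\in\operatorname{int}\mathcal K_*$ or $\operatorname{rank}W_0\ge m-1$.

## 6 Conclusion

At constraint nondegenerate local minimizers over $\mathcal C^2$-cone reducible sets, the Jacobian uniqueness conditions characterize bi-Lipschitz structural stability. Structural stability of class $\mathcal C^1$ also requires a symmetric local cone, which can fail for the spectral and nuclear norm cones. In the $\mathcal C^\infty$ category, requiring stability at every point satisfying the Jacobian uniqueness conditions forces an arbitrary nonempty closed convex set to be cone reducible to symmetric cones. This last argument uses a smooth normal form for contractions, and we make no corresponding claim for $\mathcal C^1$ changes of variables over arbitrary convex sets.
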